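# Partitioning Halves Certified Robustness: Optimal Certificates Against Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition aggregation is the standard certified defense against label flipping. Recent white-box certificates suggest that it can be less robust than a single model, but a comparison of particular models cannot show whether partitioning itself is at fault. We determine the best certified radius attainable by **any** learner, and by **any** majority vote over random partitions. When the label probabilities range over a convex set, such as a norm ball of a neural tangent kernel, the optimal radius is the value of a convex program, up to lower-order terms. It is attained by **VoteCert**, a single weighted vote of the training labels with an **exact** greedy certificate. In contrast, a binary ensemble with $k$ partitions attains at most a $\frac{k+1}{2k}+o(1)$ fraction of the optimum once the optimum is much larger than $k\log n$. This holds **for all base learners and all certificates**. The fraction is exact at large radii, and there the result also covers non-convex label models, including labels produced by finite-width networks. We further show that partitioning can reduce the radius to about its square root, and that kernel SVMs and kernel regression can have constant radius where VoteCert has radius $\sqrt n-O(1)$.

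## 1 Introduction

A robustness certificate against label flipping guarantees that a prediction survives every corruption of a given number of training labels. The dominant way to obtain one is to split the data into disjoint partitions and take a vote among classifiers trained on them (Levine & Feizi, 2021).

Mohgaonkar et al. (2026) recently made the true robustness of such ensembles measurable. Their ScaLabelCert exactly certifies wide networks whose score is linear in the labels, and their EnsembleCert combines per-partition certificates. In their experiments, the robustness of SVM ensembles often depended little on the number of partitions, and a single model was considerably more robust than its ensemble. They left open whether partitioning helps or harms robustness. Behind this lies a more basic question: *How many label flips can the best possible learner certify, and how close can a partition ensemble come?*

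We answer both parts with sharp constants. **Our contributions** are as follows.

**1.** In Sec. 3.1 we find the **optimal certified radius over all learners** for every convex label model. VoteCert attains it up to lower-order terms, with no increase in failure probability.

**2.** In Sec. 3.2 we prove a **halving law** for binary ensembles with arbitrary base learners. With more classes, plurality ensembles of many partitions attain at most about two thirds of the optimum.

**3.** In Sec. 4 we prove the same law for the small-$C$ SVM of ScaLabelCert, on every dataset with a sufficient margin. We also show that the losses from partitioning and from standard kernel weights can both be polynomial in $n$.

**Paper organization.** Sec. 2 gives definitions, Secs. 3 and 4 state the results, and Sec. 5 discusses their scope. Proofs are in App. A and related work is in App. B.

## 2 Preliminaries

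**Notation.** We write $[n]=\{1,\dots,n\}$, with $n\ge2$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Throughout, $\alpha\in(0,\frac12)$ is a failure probability and $z=\Phi^{-1}(1-\alpha)$. The symbol $C_\alpha$ denotes constants that depend only on $\alpha$.

**Label-flipping and Certification.** Fix training features $\mathbf X=(x_1,\dots,x_n)$ and a test sample $\mathbf t$. A *learner* is any map $g$ from labels $\mathbf y\in[K]^n$ to a prediction for $\mathbf t$. It may depend arbitrarily on $\mathbf X$, on $\mathbf t$, and on a random seed known to the adversary. This includes networks of any width, self-supervised features and smoothed classifiers. Predictions lie in $\{+,-\}$ except in Theorem 3. The *attack cost*

$$\kappa_g(\mathbf y,c)=\min\{\|\tilde{\mathbf y}-\mathbf y\|_0:\ g(\tilde{\mathbf y})\ne c\}$$

is zero if $g(\mathbf y)\neq c$. Otherwise it is the exact certified radius plus one.

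**Label Models.** A constant learner is perfectly robust, so optimality must also require correctness. Clean labels are independent, with $y_i\sim p_i$ and $p=(p_1,\dots,p_n)\in\mathbb R^{n\times K}$. A *label model* is a pair of nonempty compact sets $\mathcal P_+,\mathcal P_-$, where $p\in\mathcal P_c$ means that $c$ is the correct prediction for $\mathbf t$. A learner *achieves radius* $r$ if

$$\Pr[\kappa_g(\mathbf y,c)>r]\ge1-\alpha\qquad\text{for both }c\text{ and all }p\in\mathcal P_c,$$

where the probability is over $\mathbf y\sim p$ and the seed. Let $r^*$ be the largest integer radius achieved by any learner.

The model is *convex* if both sets are convex, and *$M$-convex* if each is a union of at most $M$ compact convex sets. Two examples with labels $\pm1$ are:

- **Regression classes.** Here $\mathbb E y_i=f(x_i)$ for an unknown $f$ in a convex class, and $\mathcal P_\pm$ is given by $\pm f(\mathbf t)\ge\gamma$. The class may be a ball in the reproducing kernel Hilbert space (RKHS) of any kernel, or a Lipschitz class. These models are convex.
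- **Concept classes.** The labels come from a class of VC dimension $d$, such as a finite-width architecture. Each is then flipped with an unknown probability of at most $\beta<\frac12$. By Sauer's lemma, these models are $(n+1)^d$-convex.

**Partition Aggregation.** Let $k$ be an odd divisor of $n$, and put $m=n/k$ and $h=(k+1)/2$. The indices are split uniformly at random into $k$ partitions of size $m$, and the split is part of the seed. Each base classifier is an arbitrary learner that reads only the labels of its own partition. The ensemble predicts by majority.

Let $r_k^*$ be the largest integer radius achieved by any such ensemble, so that $r_1^*=r^*$. Since $r_k^*$ is defined through the true attack cost, it bounds every sound certificate.

## 3 Methodology: VoteCert and the Halving Law

### 3.1 VoteCert

**Weighted Votes.** For weights $a\in[0,1]^{n\times K}$, define the score $S_a(\mathbf y)=\sum_i a_i(y_i)$. One flip changes it by at most one. Let $\mu_p(a)$ and $\sigma_p(a)$ be its mean and standard deviation under $p$. We choose the weights that best separate the two classes after allowing for noise:

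$$V=\max_{a\in[0,1]^{n\times K}}\Big\{\min_{p\in\mathcal P_+}\big[\mu_p(a)-z\sigma_p(a)\big]-\max_{q\in\mathcal P_-}\big[\mu_q(a)+z\sigma_q(a)\big]\Big\}.\tag{1}$$

VoteCert takes a maximizer $a$ and lets $\theta$ be the midpoint of the inner minimum and maximum. It predicts $+$ if and only if $S_a(\mathbf y)>\theta$. Neither $a$ nor $\theta$ depends on the labels.

**Exact Certificate.** The greedy argument of ScaLabelCert applies unchanged. If the prediction is $+$, flipping label $i$ can lower the score by $a_i(y_i)-\min_c a_i(c)$. The attack cost is the least number of these amounts, taken in decreasing order, that brings the score to $\theta$ or below. The other prediction is symmetric. This takes $O(nK+n\log n)$ time.

**Theorem 1 (A weighted vote is optimal among all learners).** *In every convex label model, VoteCert achieves radius $V/2-C_\alpha$, and*

$$\boxed{\ \frac V2-C_\alpha\ \le\ r^*\ \le\ \frac V2+C_\alpha\big(\sqrt{V\log n}+\log n\big).\ }$$

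Thus VoteCert is optimal up to a factor $1+o(1)$ as soon as $r^*\gg\log n$. This includes radii far below the sampling noise $\sqrt n$.

The upper bound comes from duality. The term $z\sigma_p$ measures how far $p$ can be tilted while every event of probability $1-\alpha$ keeps probability above $\frac12$. We find tilts of the two classes whose samples can be coupled at Hamming distance about $V$. With positive probability the learner is robustly correct on both samples, so two balls of radius $r$ must fit between them. The proof is in App. A.4.

**Reduction to Polynomial Time for Kernels.** Consider an RKHS ball of radius $R$, and let $\mathbf Q$ be the kernel matrix of $x_1,\dots,x_n,\mathbf t$. Then (1) is equivalent to

$$V=\min_{\mathbf f,\boldsymbol\zeta,\boldsymbol\xi}\|\mathbf f-\boldsymbol\zeta\|_1\quad\text{s.t.}\quad(\mathbf f,f_t)=\mathbf Q^{1/2}\boldsymbol\xi,\ \ \|\boldsymbol\xi\|_2\le R,\ \ f_t\ge\gamma,\ \ |f_i|\le1,\ \ \sum_i\frac{\zeta_i^2}{1-f_i^2}\le z^2,\tag{2}$$

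where $|f_i|=1$ forces $\zeta_i=0$. This is a second-order cone program with $O(n)$ variables. Its dual solution $\mathbf w\in[-1,1]^n$ gives the predictor $\operatorname{sign}\sum_iw_iy_i$ (App. A.4). Solving the dual to additive accuracy one suffices for Theorem 1.

### 3.2 The Halving Law

**Theorem 2 (Partitioning halves the optimal radius).**

*(a) In every convex label model,*
$$r_k^*\le\frac{k+1}{2k}\cdot\frac V2+C_\alpha\big(\sqrt{kV\log n}+k\log n\big).$$

*(b) In every $M$-convex label model,*
$$\boxed{\ \Big|\,r_k^*-\frac{k+1}{2k}\,r^*\Big|\le C_\alpha\sqrt{nk\log(Mn)}.\ }$$

Suppose that some ensemble achieves radius $r\gg k\log n$ in a convex model. Then part (a) and Theorem 1 show that VoteCert achieves radius

$$(1-o(1))\,\frac{2k}{k+1}\,r$$

with the same failure probability. A black-box ensemble certificate is at most $k/2$. Hence, up to a logarithm, the condition $r\gg k\log n$ covers the whole regime in which white-box certificates exceed that ceiling.

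The intuition is that a random partition spreads the distance between the two classes evenly, while the adversary needs to attack only $h$ of the $k$ partitions. The proofs are in Apps. A.4 and A.5.

**The Multi-Class Setting.** Let $\mathcal P_1,\dots,\mathcal P_K$ be nonempty, compact and convex, and let $V$ be the least value of (1) over pairs of classes. We run VoteCert on each pair, predict a class that wins all its comparisons, and abstain if there is none. The exact attack cost is the minimum of $K-1$ greedy costs.

**Theorem 3.** *This learner achieves radius $V/2-C_\alpha$ with failure probability $(K-1)\alpha$. At failure probability $\alpha$, every learner obeys the upper bound of Theorem 1, and every plurality ensemble with $k$ random partitions (ties broken by index) has radius at most*
$$\Big(\frac23+\frac2k\Big)\frac V2+C_\alpha\big(\sqrt{kV\log n}+k\log n\big).$$

The proof is in App. A.6.

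## 4 Examples and Results

The propositions of this section use labels $\pm1$ and are proved in App. A.7.

**Invariance for a Fixed Base Model.** The small-$C$ SVM predicts $+$ if and only if $\sum_iy_iQ_t^i>0$, where $Q_t^i$ is the kernel between $\mathbf t$ and $x_i$ (Mohgaonkar et al., 2026, Theorem 2). For this base model the halving law needs no label model. Put $e_i=y_iQ_t^i/\max_j|Q_t^j|$ and $\bar e=\frac1n\sum_ie_i$.

**Proposition 1.** *Let $\delta\in(0,1)$ and $\Delta=\sqrt{2nk\ln(8k/\delta)}$. On every dataset with $n\bar e\ge2\Delta$, with probability at least $1-\delta$ over the partition, the attack costs of the SVM and of its ensemble satisfy*
$$\Big|\kappa_{\rm ens}-\frac{k+1}{2k}\,\kappa_{\rm single}\Big|\le\frac{6\Delta}{\bar e}.$$

Since $\kappa_{\rm single}\ge n\bar e/2$, the relative error vanishes when $\bar e$ is fixed and $k\log k=o(n)$. Robustness therefore drops initially and then levels off, in qualitative agreement with the reported experiments.

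**Deeper Partitioning Can Cost More Than Half.**

**Proposition 2.** *Let $n$ be a large odd square and $k=\sqrt n$. There is a convex model with $r^*\ge(1-o(1))\sqrt n\ln n$ and $r_k^*\le C_\alpha n^{1/4}\ln^2n$.*

In this example VoteCert is the plain majority of the labels, which is also an ensemble with $k=n$. So $r_k^*$ is not monotone in $k$, and Theorem 2(a) cannot hold without an error term that grows with $k$.

**The Choice of Weights Matters.**

**Proposition 3.** *There is an RKHS-ball model in which VoteCert achieves radius $\sqrt n-C_\alpha$, while kernel regression with any $\lambda$ and the bias-free kernel SVM with any $C$ achieve radius at most $C_\alpha$.*

**To Partition or Not.** Partitioning may improve a poorly weighted base model. In a convex model with radii well above $k\log n$, however, the result still falls short of VoteCert by a factor of at least $2k/(k+1)-o(1)$.

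## 5 Discussion

**Scope of Optimality.** Our guarantees hold for each test sample and in the worst case over the label model. They do not claim that VoteCert is best on every individual dataset. The constants $C_\alpha$ are not optimized, and we report no experiments.

**Role of the Assumptions.** Theorem 1 needs convexity: no weighted vote computes the parity of two groups of constant labels. Theorem 2 needs the partition to be random. Otherwise one partition could hold all informative labels while the others cast cancelling constant votes.

**Beyond Label Flipping.** The constants in Theorems 1 and 2 do not depend on $K$. Taking the alphabet to be a finite set of feature–label pairs gives the same results against an adversary who replaces entire samples.

## 6 Conclusion

In convex label models, exact and efficient certification costs asymptotically no robustness: a suitably weighted vote matches every learner. Disjoint partitioning does have a cost. At large radii, majority ensembles retain a fraction $(k+1)/(2k)$ of the optimum, and no base learner or certificate can recover the rest.

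## A Theoretical Details

### A.1 Tools

We use three standard facts.

**(F1) Minimax.** A continuous concave–convex function on a product of compact convex sets has equal max-min and min-max values.

**(F2) Berry–Esseen.** Let $S=\sum_iZ_i$ have independent terms and standard deviation $\sigma>0$. The distribution function of $(S-\mathbb ES)/\sigma$ is uniformly within $\sigma^{-3}\sum_i\mathbb E|Z_i-\mathbb EZ_i|^3$ of $\Phi$.

**(F3) Random subsets.** Let $Z_1,\dots,Z_n\in[0,1]$ be independent. Let $Z$ be their sum over an independent uniform $m$-subset, and let $\mu=\mathbb EZ$. Then
$$\Pr[|Z-\mu|\ge x]\le2e^{-2x^2/m},\qquad\Pr[Z>\mu+\sqrt{2\mu L}+L]\le e^{-L}.$$
Indeed, Maclaurin's inequality gives $\mathbb Ee^{\lambda Z}\le(\frac1n\sum_i\mathbb Ee^{\lambda Z_i})^m$, so the Hoeffding and Bernstein bounds for i.i.d. sums apply.

For product laws $p,q$, define
$$D(p,q)=\sum_i\mathrm{TV}(p_i,q_i)=\max_a\,[\mu_p(a)-\mu_q(a)],$$
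$$V(p,q)=\max_a\,[\mu_p(a)-z\sigma_p(a)-\mu_q(a)-z\sigma_q(a)].$$
Both maxima are over $[0,1]^{n\times K}$. Note that $0\le V(p,q)\le D(p,q)\le n$.

**Lemma 1 (Quantiles).** *There is $A=A(\alpha)$ with the following property. Let $S$ be a sum of independent variables, each with values in an interval of length $\omega>0$. Let $S$ have mean $\mu$ and standard deviation $\sigma$. Then, for $|x|\le z$,*
$$\Pr[S\le\mu+x\sigma-A\omega]\le\Phi(x),\qquad\Pr[S\ge\mu+x\sigma+A\omega]\le1-\Phi(x).$$

*Proof.* By scaling and symmetry, it suffices to prove the first bound for $\omega=1$. Put $\varphi_0=\varphi(z+1)$ and $A=(z+\alpha^{-1/2})/\varphi_0$.

If $\sigma\ge1/\varphi_0$, then (F2) bounds the probability by $\Phi(x-\frac1{\varphi_0\sigma})+\frac1\sigma$. This is at most $\Phi(x)$, because $\varphi\ge\varphi_0$ on $[x-1,x]$.

If $\sigma<1/\varphi_0$, the event implies $S\le\mu-1/(\varphi_0\sqrt\alpha)$. By Chebyshev's inequality, this has probability at most $\alpha\le\Phi(x)$. ∎

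### A.2 Tilting the label distribution

Put $z_n=z(1-n^{-1/2})$, and let $B\ge2z$ be a constant chosen below. For $u\in\mathbb R^{n\times K}$, write $\|u\|_p^2=\sum_{i,c}p_i(c)u_i(c)^2$. Call $u$ *admissible for $p$* if
$$\sum_cp_i(c)u_i(c)=0\ \text{ for all }i,\qquad\|u\|_p+B\|u\|_\infty\le z_n.$$
The admissible set is compact and convex. Its members satisfy $\|u\|_\infty\le\frac12$, so $p_i^u(c)=p_i(c)(1+u_i(c))$ defines a product law $p^u$.

**Lemma 2 (Tilts keep failures below one half).** *There are $B$ and $c_0\in(0,1)$, depending only on $\alpha$, such that for all admissible $u$ and all $\psi:[K]^n\to[0,1]$,*
$$\mathbb E_p\psi\le\alpha\quad\Longrightarrow\quad\mathbb E_{p^u}\psi\le\tfrac12-c_0/\sqrt n.$$

*Proof.* Write $s=\|u\|_p$, $\omega=\|u\|_\infty$ and $s_0=\frac12(\frac12-\alpha)$.

Suppose first that $s\le s_0$. Then $\chi^2(p^u\|p)\le e^{s^2}-1\le2s^2$, so the two product laws are within total variation $s$. Hence $\mathbb E_{p^u}\psi\le\alpha+s_0=\frac12-s_0$.

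Now suppose that $s>s_0$. The log-likelihood ratio $\Lambda=\sum_i\ln(1+u_i(y_i))$ has terms with values in intervals of length $3\omega$. Expanding $\ln(1+v)=v-v^2/2+O(|v|^3)$ for $|v|\le\frac12$ gives, with absolute constants,
$$\mathbb E_p\Lambda=-\tfrac{s^2}2+O(\omega s^2),\qquad\mathbb E_{p^u}\Lambda=\tfrac{s^2}2+O(\omega s^2).$$
Under both laws, the standard deviation of $\Lambda$ is $s+O(\omega s)$.

Since $s\le z$, Lemma 1 gives a constant $C_1=C_1(\alpha)$, independent of $B$, such that
$$\Pr_p[\Lambda>\tau]\ge\alpha\quad\text{for }\ \tau=-\tfrac{s^2}2+zs-C_1\omega,$$
$$\Pr_{p^u}[\Lambda>\tau']\le1-\Phi(z/\sqrt n)\quad\text{for }\ \tau'=\tfrac{s^2}2+\tfrac{zs}{\sqrt n}+C_1\omega.$$
Choose $B=\max\{2z,\,2C_1/s_0\}$. By admissibility,
$$\tau-\tau'=s(z_n-s)-2C_1\omega\ge(s_0B-2C_1)\,\omega\ge0.$$

The Neyman–Pearson inequality $(\psi-\mathbf 1_{\Lambda>\tau})(e^\Lambda-e^\tau)\le0$ holds pointwise. Taking its expectation under $p$ gives
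$$\mathbb E_{p^u}\psi-\Pr_{p^u}[\Lambda>\tau]\le e^\tau\big(\mathbb E_p\psi-\Pr_p[\Lambda>\tau]\big)\le0.$$
Therefore $\mathbb E_{p^u}\psi\le1-\Phi(z/\sqrt n)\le\frac12-z\varphi(z)/\sqrt n$. Take $c_0=\min\{s_0,\,z\varphi(z)\}$. ∎

**Lemma 3 (Close tilts exist).** *For all $p,q$, there are $u$ admissible for $p$ and $u'$ admissible for $q$ with $D(p^u,q^{u'})\le V(p,q)+C_\alpha$.*

*Proof.* The function $\mu_{p^u}(a)-\mu_{q^{u'}}(a)$ is affine in $a$ and affine in $(u,u')$. By (F1), we may therefore choose the tilts after $a$.

Given $a$, write $\sigma=\sigma_p(a)\le\sqrt n/2$, and put
$$u_i(c)=-z_n\,\frac{a_i(c)-\mathbb E_pa_i(y_i)}{\sigma+B}.$$
Then $\|u\|_p=z_n\sigma/(\sigma+B)$ and $\|u\|_\infty\le z_n/(\sigma+B)$, so $u$ is admissible. Moreover,
$$\mu_{p^u}(a)=\mu_p(a)-\frac{z_n\sigma^2}{\sigma+B}\le\mu_p(a)-z_n(\sigma-B)\le\mu_p(a)-z\sigma+z(B+\tfrac12).$$
The same construction with the opposite sign gives $\mu_{q^{u'}}(a)\ge\mu_q(a)+z\sigma_q(a)-z(B+\frac12)$. The difference is thus at most $V(p,q)+z(2B+1)$. ∎

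### A.3 Two nearby robust datasets

For two labelings $\mathbf y,\mathbf y'$, let $D_b$ be the number of their disagreements in partition $b$, and put $\ell=1+\max_bD_b$.

**Lemma 4 (Coupling).** *Suppose that an ensemble achieves radius $r$. Let $p\in\mathcal P_c$ and $q\in\mathcal P_{c'}$. Then there are a seed and labelings $\mathbf y,\mathbf y'$ with $\kappa(\mathbf y,c)>r$, $\kappa(\mathbf y',c')>r$ and*
$$\ell\le\frac{V(p,q)}k+C_\alpha\Big(\sqrt{\frac{V(p,q)\log n}k}+\log n\Big).$$

*Proof.* Take the tilts of Lemma 3 and put $D=D(p^u,q^{u'})$. Draw $\mathbf y\sim p^u$ and $\mathbf y'\sim q^{u'}$ by independent maximal couplings of the coordinates, independently of the seed.

Apply Lemma 2 to $\psi(\mathbf y)=\Pr_{\rm seed}[\kappa(\mathbf y,c)\le r]$, and likewise for $c'$. It follows that both attack costs exceed $r$ with probability at least $2c_0/\sqrt n$.

The disagreement indicators are independent, with total mean $D$. Let $L=\ln(k\sqrt n/c_0)\le C_\alpha\log n$. By (F3) and a union bound,
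$$\max_bD_b\le D/k+\sqrt{2DL/k}+L$$
except with probability at most $c_0/\sqrt n$. All three conditions therefore hold together with positive probability. ∎

**Lemma 5 (Half of the partitions suffice).** *Fix the seed. Suppose that $\nu\ge h$ base classifiers vote $+$ on $\mathbf y$ and $\nu'<h$ vote $+$ on $\mathbf y'$. Then*
$$\kappa(\mathbf y,+)+\kappa(\mathbf y',-)\le\min\{h,\ \nu-\nu'\}\cdot\ell.$$

*Proof.* At least $\nu-\nu'$ partitions vote $+$ on $\mathbf y$ and $-$ on $\mathbf y'$. In such a partition, walk from $\mathbf y$ to $\mathbf y'$ one label at a time, and let $j$ be the first step at which the vote is $-$. The vote can be reversed with $j$ flips from $\mathbf y$, and with $D_b-j+1$ flips from $\mathbf y'$. These two costs sum to at most $\ell$.

Reversing $\max\{\nu-h+1,\ h-\nu'\}$ of these votes overturns the majority on both labelings. That number is at most $h$ and at most $\nu-\nu'$. ∎

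For $r\ge0$, Lemmas 4 and 5 give $2r\le h\ell$. Hence, in **every** label model and for all $p\in\mathcal P_+$ and $q\in\mathcal P_-$,

$$r_k^*\le\frac{k+1}{4k}\,V(p,q)+C_\alpha\big(\sqrt{kV(p,q)\log n}+k\log n\big).\tag{3}$$

### A.4 Theorem 1 and Theorem 2(a)

**Upper bounds.** The mean $\mu_p(a)$ is bilinear, and $\sigma_p(a)$ is a seminorm in $a$. The variance
$$\sigma_p(a)^2=\sum_i\Big[\sum_cp_i(c)a_i(c)^2-\Big(\sum_cp_i(c)a_i(c)\Big)^2\Big]$$
is concave in $p$, and hence so is $\sigma_p(a)$. The objective defining $V(p,q)$ is therefore concave in $a$ and convex in $(p,q)$. In a convex model, (F1) gives $V=\min_{p,q}V(p,q)$. Inequality (3) at a minimizing pair is Theorem 2(a). Its case $k=1$ is the upper bound in Theorem 1.

**Radius of VoteCert.** For $p\in\mathcal P_+$ we have $\mu_p(a)-z\sigma_p(a)\ge\theta+V/2$. By Lemma 1 with $x=-z$, the score exceeds $\theta+V/2-A$ with probability at least $1-\alpha$. Each flip moves it by at most one, so then $\kappa(\mathbf y,+)>V/2-A$. For $\mathcal P_-$, use the second bound of Lemma 1 with $x=z$. ∎

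**Derivation of (2).** Adding a constant to $a_i(\cdot)$ does not change (1), so we may take $a_i(y)=(1+w_iy)/2$ with $|w_i|\le1$. By the symmetry $f\mapsto-f$, the threshold is $\theta=n/2$ and
$$V=\max_{\|\mathbf w\|_\infty\le1}\ \min_{\mathbf f}\Big[\mathbf w^\top\mathbf f-z\sqrt{\textstyle\sum_iw_i^2(1-f_i^2)}\Big]=\max_{\|\mathbf w\|_\infty\le1}\ \min_{\mathbf f,\boldsymbol\zeta}\ \mathbf w^\top(\mathbf f-\boldsymbol\zeta).$$
The minima are over the feasible set of (2), and the second equality is Cauchy–Schwarz.

The last constraint of (2) is equivalent to $\zeta_i^2\le s_iv_i$, $v_i+f_i^2\le1$ and $\sum_is_i\le z^2$, with $s_i,v_i\ge0$. These are second-order cone constraints. Exchanging max and min by (F1) gives (2), with $\mathbf w$ as its dual variable.

### A.5 Theorem 2(b)

Let $\bar D=\min D(p,q)$, taken over $p\in\mathcal P_+$ and $q\in\mathcal P_-$. We show that
$$\Big|r_k^*-\frac{k+1}{4k}\bar D\Big|\le C_\alpha\sqrt{nk\log(Mn)}.\tag{4}$$
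Applying (4) to $k$ and to $1$ proves the theorem.

**Upper bound.** If $k\log n\le n$, use (3) and $V(p,q)\le D(p,q)\le n$. Otherwise the bound follows from $r_k^*\le n$.

**Lower bound.** Let $\mathcal P_{+,j}$ and $\mathcal P_{-,l}$ be the convex pieces. By (F1), for each pair $(j,l)$ there are weights $a^{jl}$ and a threshold $\theta_{jl}$ such that the mean score is at least $\theta_{jl}+\bar D/2$ on $\mathcal P_{+,j}$ and at most $\theta_{jl}-\bar D/2$ on $\mathcal P_{-,l}$. Let partition $b$ vote $+$ if and only if
$$s_b(\mathbf y)=\max_j\min_l\Big(\sum_{i\in b}a_i^{jl}(y_i)-\frac{\theta_{jl}}k\Big)>0.$$

Put $x=\sqrt{(m/2)\ln(2M^2k/\alpha)}$. By (F3), with probability at least $1-\alpha$, each of the at most $M^2k$ sums lies within $x$ of its mean $\mu_p(a^{jl})/k$. On this event:

- If $p\in\mathcal P_{+,j}$, choosing this $j$ gives $s_b\ge\bar D/(2k)-x$ for all $b$.
- If $p\in\mathcal P_{-,l}$, choosing this $l$ for every $j$ gives $s_b\le-\bar D/(2k)+x$ for all $b$.

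A flip changes one $s_b$ by at most one, and the adversary needs $h$ wrong votes. The attack cost is therefore at least $h(\bar D/(2k)-x)$. Since $hx\le C_\alpha\sqrt{nk\log(Mn)}$, this gives (4). ∎

### A.6 Theorem 3

The first claim follows from Theorem 1 and a union bound. The bound for all learners follows by merging every output other than $c$ into $c'$, where $(c,c')$ is the pair attaining $V$. For ensembles, apply Lemma 4 to laws with $V(p,q)=V$, and then the following lemma.

**Lemma 6.** *If a plurality ensemble predicts $c$ on $\mathbf y$ and $c'\ne c$ on $\mathbf y'$, then $\min\{\kappa(\mathbf y,c),\kappa(\mathbf y',c')\}\le(k/3+1)\ell$.*

*Proof.* Let $v_b$ be $1$, $-1$ or $0$ according to whether partition $b$ votes for $c$, for $c'$ or for another class. Put $U=\sum_bv_b$. Class $c$ beats $c'$ if and only if $U>\tau$, where $\tau=\pm\frac12$ encodes the tie rule.

The *gain* of an attack on $\mathbf y$ is its decrease of $U$, and the gain of an attack on $\mathbf y'$ is its increase of $U$. If the two gains sum to at least $U(\mathbf y)-U(\mathbf y')$, then one of the attacks crosses $\tau$ and succeeds.

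Measure costs in units of $\ell$. In each partition we construct two randomized attacks, each of expected cost at most $\frac13$, whose expected gains sum to at least $d=v_b(\mathbf y)-v_b(\mathbf y')$. If $d\le0$, do nothing. Otherwise walk from $\mathbf y$ to $\mathbf y'$, and let $x\ell$ be the first step at which $v_b$ falls below its initial value.

*Case $d=1$.* Gain one costs at most $x$ from $\mathbf y$ and at most $1-x$ from $\mathbf y'$. If either amount is at most $\frac13$, use that attack. Otherwise both are below $\frac23$, and we use each attack with probability $\frac12$.

*Case $d=2$.* Let $x'\ell\ge x\ell$ be the first step with $v_b=-1$. From $\mathbf y$, gains one and two cost at most $x$ and $x'$. From $\mathbf y'$, they cost at most $1-x'$ and $1-x$.

- If $x\le\frac13$, put $\pi=\frac1{3(1-x)}\le\frac12$. From $\mathbf y'$, buy gain two with probability $\pi$, at expected cost at most $\frac13$. From $\mathbf y$, buy gain one with probability $2\pi$ and gain two otherwise, at expected cost at most $2\pi x+1-2\pi=\frac13$. The expected gains sum to at least two.
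- The case $x'\ge\frac23$ is symmetric.
- Otherwise gain two costs less than $\frac23$ on both sides. Buy it on each side with probability $\frac12$.

It remains to remove the randomness. On either side, maximizing the expected gain at expected total cost at most $k/3$ is a linear program over a product of simplices, with one further constraint. An optimal vertex randomizes in at most one partition. Giving that partition its option of largest gain does not lower the gain and adds at most one to the cost. ∎

### A.7 Propositions 1–3

**Proof of Proposition 1.** Flipping label $i$ negates $e_i$. Let $\kappa(\tau)$ be the least number of flips that makes $\sum_ie_i\le\tau$, so that $\kappa_{\rm single}=\kappa(0)$. It is optimal to flip the largest $e_i$ first. Let $F$ index the $\kappa(-\Delta)$ largest entries and $F'$ the $\kappa(\Delta)-1$ largest. All these entries are positive.

Apply (F3), after rescaling, to four fixed vectors: $e$ after flipping $F$, $e$ after flipping $F'$, and the indicators of $F$ and $F'$. With probability at least $1-\delta$, every partition sum of each vector is within $\Delta/k$ of its mean. On this event:

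- Flipping $F$ makes every partition sum nonpositive, using at most $(\kappa(-\Delta)+\Delta)/k$ flips per partition.
- Flipping $F'$ leaves every partition sum positive. Within a partition, these flips form an optimal attack for their budget. So every partition votes $+$, and reversing it takes at least $(\kappa(\Delta)-\Delta)/k$ flips.

Hence
$$\tfrac hk\big(\kappa(\Delta)-\Delta\big)\le\kappa_{\rm ens}\le\tfrac hk\big(\kappa(-\Delta)+\Delta\big).$$

Flipping all positive entries brings the sum to at most $-n\bar e$. As long as the sum exceeds $-\Delta\ge-n\bar e/2$, the next greedy flip therefore lowers it by at least $\bar e/2$. Thus $\kappa(-\Delta)-\kappa(\Delta)\le4\Delta/\bar e+1$. The claim follows from $\kappa(\Delta)\le\kappa(0)\le\kappa(-\Delta)$ and $\bar e\le1\le\Delta$. ∎

**Proof of Proposition 2.** Let $\beta=\ln n/\sqrt n$, and let $\mathcal P_\pm$ contain only the law with $\Pr[y_i=1]=\frac12\pm\beta$ for all $i$. The objective of (1) is concave, permutation invariant and positively homogeneous in $\mathbf w$. So for large $n$ the majority weights $\mathbf w=\mathbf 1$ are optimal, and $V\ge2\beta n-z\sqrt n$. Theorem 1 gives the bound on $r^*$.

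Suppose that an ensemble achieves radius $r\ge0$. Couple the two laws maximally in each coordinate. With probability at least $1-2\alpha$, both attack costs exceed $r$.

Given the seed, $\nu-\nu'$ is a sum of $k$ independent variables in $[-1,1]$. Each has mean at most the total variation distance between the two laws on $m$ labels, which is $O(\beta\sqrt m)$ by Pinsker's inequality. By Chebyshev's inequality and (F3), except with probability less than $1-2\alpha$,
$$\nu-\nu'\le C_\alpha(k\beta\sqrt m+\sqrt k)\le C_\alpha n^{1/4}\ln n\qquad\text{and}\qquad\ell\le C_\alpha\ln n.$$
Lemma 5 completes the proof. ∎

**Proof of Proposition 3.** Take the linear kernel on $\mathbb R$ with $\mathbf t=R=\gamma=1$, so that $f(x)=\pm x$. Put $s=z+2$ and $j=\lceil s^2+2s\rceil$. We may assume $n>j$. Place $j$ samples at $1$ and the others at $s/\sqrt n$.

Kernel regression predicts the sign of $\sum_iy_ix_i$. So does the SVM, because its convex primal objective has derivative $-C\sum_iy_ix_i$ at zero. Under $f(x)=x$, flip the $j$ labels at $1$. The sum then has mean at most $s^2-j\le-2s$ and standard deviation at most $s$. It is therefore negative with probability at least $\frac34>\alpha$, so neither model achieves radius $j$.

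Giving weight zero to these $j$ samples and weight one to the rest shows that $V\ge s(n-j)/\sqrt n-z\sqrt n\ge2\sqrt n-C_\alpha$. Theorem 1 completes the proof. ∎

## B Extended Discussion and Related Work

**Poisoning Certificates.** Sabanayagam et al. (2025) and Sosnin et al. (2026) certify a given training procedure exactly by mixed-integer programming. Mohgaonkar et al. (2026) give the greedy certificate that we reuse, and they raise the question about partitioning. Hammoudeh & Lowd (2023) also aggregate base models that withstand several corruptions. These works do not optimize over learners. Hanneke et al. (2022) and Wang et al. (2022) show that partitioning is optimal up to constant factors for realizable learning and for particular tasks, respectively. Our results determine the leading constant for each label model and test sample.

**Optimal Tests.** The closest antecedent of Theorem 1 is the work of Goldenshluger et al. (2015) on testing convex hypotheses without an adversary. If some test has error $\alpha$, their linear test has error at most $2\sqrt{\alpha(1-\alpha)}$, and it is exactly optimal for Gaussian observations. The principle that linear rules are nearly optimal over convex classes also appears in Donoho (1994).

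Huber (1965) proves that clipped likelihood ratios are optimal for contamination neighborhoods of two fixed distributions. Against adaptive adversaries, Vallinayagam et al. (2026) treat two fixed i.i.d. laws up to constant factors, and Delgosha et al. (2021) treat two Gaussians up to logarithmic factors in the budget. Theorem 1 allows arbitrary convex sets of non-identically distributed labels and an adaptive adversary. It preserves both the failure probability and the leading constant of the radius.

**Borrowed Ideas.** The mean–deviation form of (1) resembles the minimax probability machine (Lanckriet et al., 2002). Bounding robustness by coupling the two classes follows Bhagoji et al. (2019). The max-min rule of App. A.5 is the classical combination of pairwise tests due to Le Cam and Birgé. The factor two in Lemma 5 parallels the loss from hard-decision decoding of concatenated codes (Forney, 1966).
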